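# A Short Convergence Proof for Inertial Subgradient Extragradient Schemes Involving a Pseudomonotone Operator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Short, self-contained proofs are given for the weak and strong convergence theorems of Abubakar, Kumam, ur Rehman and Ibrahim on two inertial subgradient extragradient algorithms. The variational inequality is assumed to be solvable. Its operator is Lipschitz continuous on a real Hilbert space, and pseudomonotone and sequentially weakly continuous on the feasible set. The main simplification is that one fixed feasible test point replaces the usual sequence of perturbed test points. We require positive step sizes, an inertial bound below one for the weak theorem, and a contraction constant below one for the strong theorem. Counterexamples show that the printed statements fail without these conditions.

**Keywords:** variational inequality; pseudomonotone operator; subgradient extragradient method; inertial method; viscosity method

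**MSC:** 47H05; 47J20; 47J25; 65K15

## 1. Introduction

Let $E$ be a nonempty closed convex set in a real Hilbert space $H$, and let $A:H\to H$. The variational inequality problem asks for a point $p\in E$ with

$$\langle Ap,u-p\rangle\ge 0\qquad\forall\,u\in E. \tag{1}$$

Its solution set is denoted by $\Gamma$. Abubakar et al. [1] studied two algorithms for (1), both built on the step

$$\begin{cases}
t_n=u_n+\varrho_n(u_n-u_{n-1}),\\
s_n=P_E(t_n-\lambda_nAt_n),\\
T_n=\{x\in H:\langle t_n-\lambda_nAt_n-s_n,x-s_n\rangle\le0\},\\
z_n=P_{T_n}(t_n-\lambda_nAs_n).
\end{cases} \tag{2}$$

Their Theorem 1 asserts weak convergence when $u_{n+1}=z_n$. Their Theorem 2 asserts strong convergence when a viscosity step [2] is added. The scheme is an inertial form of the method of Censor et al. [3], with adaptive step sizes modelled on those of Yang et al. [4]. Closely related algorithms are due to Thong et al. [5].

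The difficult step in the analysis is to show that a weak cluster point $q$ solves (1). The simplest earlier proofs known to us under these hypotheses use the perturbation argument of Vuong [6]. It appears in [1, Lemma 9], Boţ et al. [7, Theorem 2.1] and Tan and Qin [8, Lemma 3.2], and in a quasimonotone form in Wang et al. [9]. One chooses tolerances $\varepsilon_k\downarrow0$ and matching indices $n_k$, and applies pseudomonotonicity at the points

$$u+\varepsilon_k\frac{As_{n_k}}{\|As_{n_k}\|^2}.$$

One then separates the case $Aq=0$, bounds the denominators from below, removes the perturbation and invokes Minty's lemma. These test points may leave $E$, so pseudomonotonicity is needed outside $E$. For strong convergence, [1,8] go on to prove four claims and apply the subsequence lemma of Saejung and Yotkaew [10].

Can these constructions be avoided? We show that they can. If $q$ is not a solution, a single point on a segment in $E$ gives a contradiction (Lemma 1). This takes no perturbation, normalization or case distinction, and uses pseudomonotonicity only on $E$. Each theorem then follows from a scalar recursion that is solved directly, with no appeal to an external convergence lemma.

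The single-point argument is the main contribution, and we have not seen it used for these methods. Moving along a segment is Minty's classical idea [11,12], and related arguments occur in the existence and stability theory of quasimonotone problems [13,14]. The remaining ingredients are known, and we prove what we need of them:

- The descent estimate is that of [3,4].
- The weak convergence proof ends with the arguments of Alvarez and Attouch [15] and Opial [16].
- The strong convergence proof keeps the residual inside the forcing term of Xu's recursion [17]. We recall this device from work on split feasibility problems, such as [18].

Section 2 contains the key lemma and Section 3 the two convergence theorems. Section 4 explains why three parameter conditions, which are absent from the printed statements in [1], cannot be omitted.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $P_Cx$ is the unique point of $C$ satisfying

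$$\langle x-P_Cx,y-P_Cx\rangle\le0\qquad\forall\,y\in C. \tag{3}$$

Beyond this, we use only Banach's contraction principle and the basic facts about weak convergence: weakly convergent sequences are bounded, bounded sequences have weakly convergent subsequences, and closed convex sets are weakly closed.

**Definition 1.** *The operator $A$ is called*

1. *pseudomonotone on $E$ if $\langle Au,v-u\rangle\ge0$ implies $\langle Av,v-u\rangle\ge0$ for all $u,v\in E$;*
2. *sequentially weakly continuous on $E$ if $x_n\in E$ and $x_n\rightharpoonup x$ imply $Ax_n\rightharpoonup Ax$.*

Part (i) of the next lemma is the key step. Part (ii) is Minty's lemma [12], which follows from the same choice of point.

**Lemma 1.** *Let $A$ be pseudomonotone and sequentially weakly continuous on $E$.*

*(i) If $s_n\in E$, $s_n\rightharpoonup q$ and $\liminf_n\langle As_n,u-s_n\rangle\ge0$ for every $u\in E$, then $q\in\Gamma$.*

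*(ii) $\Gamma=\{q\in E:\langle Av,v-q\rangle\ge0\ \ \forall\,v\in E\}$. In particular, $\Gamma$ is closed and convex.*

**Proof.** Given $q\in E\setminus\Gamma$, choose $u\in E$ with $\langle Aq,u-q\rangle<0$. By continuity, we can fix $\theta\in(0,1)$ so small that $v=q+\theta(u-q)\in E$ satisfies $\langle Av,u-q\rangle<0$. Then

$$\langle Av,v-q\rangle<0<\langle Aq,v-u\rangle. \tag{4}$$

(i) The weak limit $q$ lies in $E$. Suppose that $q\notin\Gamma$, and take $u,v$ as above. Since $As_n\rightharpoonup Aq$,

$$\liminf_n\langle As_n,v-s_n\rangle=\liminf_n\langle As_n,u-s_n\rangle+\langle Aq,v-u\rangle>0.$$

Pseudomonotonicity gives $\langle Av,v-s_n\rangle\ge0$ for large $n$. Hence $\langle Av,v-q\rangle\ge0$, contradicting (4).

(ii) Pseudomonotonicity gives the inclusion $\subset$, and the first inequality in (4) gives $\supset$. □

## 3. Convergence of the Self-Adaptive Subgradient Extragradient Schemes

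The following hypotheses, taken from [1], hold throughout this section.

**Assumption 1.**

- **A1** *$E\subset H$ is nonempty, closed and convex.*
- **A2** *$\Gamma\ne\emptyset$.*
- **A3** *$A$ is $L$-Lipschitz on $H$ for some $L>0$, and is pseudomonotone and sequentially weakly continuous on $E$.*

For the points in (2), put

$$a_n=\|t_n-s_n\|,\quad b_n=\|z_n-s_n\|,\quad c_n=\langle At_n-As_n,z_n-s_n\rangle,\quad r_n=a_n^2+b_n^2.$$

Given $\mu\in(0,1)$ and a fixed choice of sign, the step size rule is

$$\lambda_{n+1}=\begin{cases}\min\left\{\lambda_n,\dfrac{\mu(a_n^2\pm b_n^2)}{2c_n}\right\},&c_n>0,\\[2mm] \lambda_n,&c_n\le0.\end{cases} \tag{5}$$

---

**Algorithm 1** Inertial scheme of [1].

**Initialization:** Take $u_0,u_1\in H$, $\mu\in(0,1)$, $\lambda_1>0$ and $\varrho\ge0$.

**Step 1.** Put $\varrho_n=\min\{\varrho,\ n^{-2}\|u_n-u_{n-1}\|^{-2}\}$, with $\varrho_n=\varrho$ if $u_n=u_{n-1}$.

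**Step 2.** Obtain $t_n,s_n,z_n$ from (2) and $\lambda_{n+1}$ from (5).

**Step 3.** Put $u_{n+1}=z_n$, increase $n$ and repeat.

---

**Remark 1.** Rule (5) has a plus sign in [4] and is printed with a minus sign in [1]. We treat both, provided that every $\lambda_n$ is positive. Positivity is automatic for the plus sign. For the minus sign it holds if $\lambda_1\le\mu/(2L)$, by the proof of Lemma 2, but it can fail in general (Example 1).

**Remark 2.** We start at $n=1$ and omit the stopping tests, since the theorems concern infinite runs. We also correct evident misprints in [1]: the sign in its definition of pseudomonotonicity, the index $n+1$ in place of $n-1$ in its inertial rules, and $u_{n+1}$ in place of $z_n$ in the test in its Equation (21).

The next three lemmas do not depend on how $t_n$ is chosen, so they serve both algorithms. In all three, the step sizes are assumed to be positive.

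**Lemma 2.** *The sequence $\{\lambda_n\}$ is nonincreasing and has a limit $\lambda>0$.*

**Proof.** Monotonicity is clear from (5). By (3) and the definition of $T_n$, we have $s_n=P_{T_n}(t_n-\lambda_nAt_n)$. Nonexpansiveness therefore gives $b_n\le\lambda_nLa_n$.

If $0<\lambda_n\le\mu/(2L)$ and $c_n>0$, then $b_n\le a_n/2$ and $2c_n\le La_n^2$. The quotient in (5) is then at least $3\mu/(4L)>\lambda_n$. Thus the sequence either stays above $\mu/(2L)$ or is eventually constant. □

**Lemma 3.** *Let $\kappa=(1-\mu)/2$. There is an index $N$ such that*

$$\|z_n-p\|^2\le\|t_n-p\|^2-\kappa r_n\qquad\forall\,p\in\Gamma,\ n\ge N. \tag{6}$$

**Proof.** We have $p\in E\subset T_n$ by (3), and $\langle As_n,s_n-p\rangle\ge0$ by pseudomonotonicity. Applying (3) to $z_n$, and then using $z_n\in T_n$, we obtain

$$\begin{aligned}
\langle t_n-z_n,p-z_n\rangle&\le\lambda_n\langle As_n,p-z_n\rangle\le\lambda_n\langle As_n,s_n-z_n\rangle,\\
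\langle t_n-s_n,z_n-s_n\rangle&\le\lambda_n\langle At_n,z_n-s_n\rangle.
\end{aligned}$$

Add these inequalities and use $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$. Together with (5), this gives

$$\|z_n-p\|^2-\|t_n-p\|^2+r_n\le2\lambda_nc_n\le\mu\frac{\lambda_n}{\lambda_{n+1}}r_n.$$

Since $\lambda_n/\lambda_{n+1}\to1$, inequality (6) follows. □

**Lemma 4.** *If $r_n\to0$ and $t_n\rightharpoonup q$ along a subsequence, then $q\in\Gamma$.*

**Proof.** Along this subsequence, $s_n\rightharpoonup q$. For each $u\in E$, inequality (3) gives

$$\langle As_n,u-s_n\rangle\ge\left\langle\frac{t_n-s_n}{\lambda_n}+As_n-At_n,\ u-s_n\right\rangle\ge-(\lambda^{-1}+L)\,a_n\|u-s_n\|\longrightarrow0.$$

Lemma 1(i) now applies. □

**Theorem 1.** *Let Assumption 1 hold, let $0\le\varrho<1$, and suppose that all step sizes are positive. Then the sequence $\{u_n\}$ of Algorithm 1 converges weakly to a point of $\Gamma$.*

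**Proof.** Fix $p\in\Gamma$, and put $\varphi_n=\|u_n-p\|^2$ and $\delta_n=\max\{\varphi_n-\varphi_{n-1},0\}$. Expanding the square gives

$$\|t_n-p\|^2=\varphi_n+\varrho_n(\varphi_n-\varphi_{n-1})+\varrho_n(1+\varrho_n)\|u_n-u_{n-1}\|^2.$$

By (6) and the choice of $\varrho_n$,

$$\varphi_{n+1}-\varphi_n+\kappa r_n\le e_n:=\varrho\delta_n+2n^{-2}\qquad(n\ge N). \tag{7}$$

In particular, $\delta_{n+1}\le\varrho\delta_n+2n^{-2}$. Summation yields $(1-\varrho)\sum_{n=N}^M\delta_n\le\delta_N+2\sum_{n\ge1}n^{-2}$ for every $M\ge N$, so $\sum e_n<\infty$. By (7), the nonnegative sequence $\varphi_n+\sum_{k\ge n}e_k$ drops by at least $\kappa r_n$ at each step $n\ge N$. Hence $\varphi_n$ converges and $r_n\to0$.

Thus $\{u_n\}$ is bounded. Since $\|t_n-u_n\|\le1/n$, Lemma 4 places all its weak cluster points in $\Gamma$. If $p,q$ are two of them, then

$$2\langle u_n,p-q\rangle=\|u_n-q\|^2-\|u_n-p\|^2+\|p\|^2-\|q\|^2$$

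converges. Hence $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. The whole sequence therefore converges weakly. □

Taking $\varrho=0$ and using $r_n\to0$ recovers the non-inertial case.

**Corollary 1.** *Under Assumption 1, with $\varrho=0$ and positive step sizes, $\{u_n\}$ and $\{s_n\}$ converge weakly to the same point of $\Gamma$.*

### Strong Convergence of the Viscosity Scheme

Let $g:H\to H$ be $\tau$-Lipschitz. Let $\gamma_n\in(0,1)$ and $\zeta_n>0$ satisfy

$$\gamma_n\to0,\qquad\sum_n\gamma_n=\infty,\qquad\zeta_n/\gamma_n\to0. \tag{8}$$

---

**Algorithm 2** Inertial viscosity scheme of [1].

**Initialization:** Take $u_0,u_1\in H$, $\mu\in(0,1)$, $\lambda_1>0$ and $\varrho\ge0$.

**Step 1.** Pick $\varrho_n\in[0,\varrho]$ with $\varrho_n\|u_n-u_{n-1}\|\le\zeta_n$.

**Step 2.** Obtain $t_n,s_n,z_n$ from (2) and $\lambda_{n+1}$ from (5).

**Step 3.** Put $u_{n+1}=\gamma_ng(z_n)+(1-\gamma_n)z_n$, increase $n$ and repeat.

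---

**Theorem 2.** *Let Assumption 1 and (8) hold, let $0\le\tau<1$, and suppose that all step sizes are positive. Then, for any $\varrho\ge0$, the sequence $\{u_n\}$ of Algorithm 2 converges strongly to the unique point $p$ with $p=P_\Gamma g(p)$.*

**Proof.** The point $p$ exists and is unique by Lemma 1(ii) and Banach's principle. Put $w=g(p)-p$, $\sigma=1-\tau$ and $d_n=\|u_n-p\|$. Then $u_{n+1}-p=y_n+\gamma_nw$, where

$$y_n=(1-\gamma_n)(z_n-p)+\gamma_n\big(g(z_n)-g(p)\big),\qquad\|y_n\|\le(1-\sigma\gamma_n)\|z_n-p\|.$$

Consider only indices $n\ge N$ so large that $\zeta_n\le\gamma_n\le1/2$. By (6), $\|z_n-p\|\le\|t_n-p\|\le d_n+\zeta_n$. Therefore

$$d_{n+1}\le(1-\sigma\gamma_n)d_n+\gamma_n(1+\|w\|)\le\max\{d_n,(1+\|w\|)/\sigma\}.$$

So $\{u_n\}$, $\{t_n\}$ and $\{z_n\}$ are bounded. It follows that $y_n=z_n-p+O(\gamma_n)$ and $\|t_n-p\|^2\le d_n^2+o(\gamma_n)$. Expanding $\|y_n+\gamma_nw\|^2$ and using (6), we get

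$$\begin{aligned}
d_{n+1}^2&\le(1-\sigma\gamma_n)(d_n^2-\kappa r_n)+2\gamma_n\langle w,z_n-p\rangle+o(\gamma_n)\\
&\le(1-\sigma\gamma_n)d_n^2+\gamma_n\big(\beta_n+o(1)\big),
\end{aligned} \tag{9}$$

where

$$\beta_n=2\langle w,z_n-p\rangle-\frac{\kappa r_n}{2\gamma_n}.$$

We claim that $\limsup_n\beta_n\le0$. Otherwise $\beta_n\ge\eta>0$ along a subsequence, on which we may assume $t_n\rightharpoonup q$. Since $\{z_n\}$ is bounded, $r_n=O(\gamma_n)\to0$ along this subsequence. Hence $z_n\rightharpoonup q$ there, and $q\in\Gamma$ by Lemma 4. Applying (3) to $p=P_\Gamma g(p)$ gives the contradiction $\eta\le2\langle w,q-p\rangle\le0$.

For any $\varepsilon>0$, inequality (9) now gives

$$d_{n+1}^2-\varepsilon\le(1-\sigma\gamma_n)(d_n^2-\varepsilon)$$

for all large $n$. Since $\sum\gamma_n=\infty$, iteration yields $\limsup_n d_n^2\le\varepsilon$. Hence $u_n\to p$. □

## 4. Examples on the Parameter Conditions

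As printed, [1] uses the minus sign in (5) with any initial step size, and allows any $\varrho>0$ in Algorithm 1 and $\tau=1$ in Algorithm 2. Each of these allowances makes the corresponding statement false. The examples below satisfy Assumption 1 with a monotone operator. They are not used in the proofs above.

**Example 1** (positivity of the step sizes). Take $H=E=\mathbb R$ and $Ax=x$, so that $\Gamma=\{0\}$. Let $u_0=u_1=\lambda_1=1$, and take $g\equiv1$ in Algorithm 2. Then $s_1=0$, $z_1=1$ and $a_1=b_1=c_1=1$. The minus sign gives $\lambda_2=0$, and both algorithms remain at $1\notin\Gamma$.

**Example 2** (Theorem 1 fails for every $\varrho\ge1$). Let $E$ be the closed unit disc in $\mathbb R^2$, let $A=I-P_E$, and take $\lambda_1=1/2$. Then $\Gamma=E$. If $\|t_n\|>1$ and $\lambda_n=1/2$, then $s_n=t_n/\|t_n\|$ and $T_n$ is the supporting half-plane of $E$ at $s_n$. Hence $z_n=s_n$ and $\lambda_{n+1}=1/2$.

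Start with unit vectors $u_0,u_1$, where $u_1$ is obtained from $u_0$ by a rotation through $\alpha_1\in(0,\pi/2)$. In coordinates with $u_n=(1,0)$ and $u_{n-1}=(\cos\alpha_n,-\sin\alpha_n)$,

$$t_n=\big(1+\varrho_n(1-\cos\alpha_n),\ \varrho_n\sin\alpha_n\big).$$

By induction, $\|t_n\|>1$ for all $n$. The iterates therefore move around the circle in one direction, through angles $\alpha_n\in(0,\pi/2)$ with

$$\tan\alpha_{n+1}=\frac{\varrho_n\sin\alpha_n}{1+\varrho_n(1-\cos\alpha_n)}. \tag{10}$$

Put $h_n=\|u_n-u_{n-1}\|=2\sin(\alpha_n/2)$. Nonexpansiveness of $P_E$ gives $h_{n+1}\le\varrho_nh_n\le\sqrt\varrho/n$, so $h_n\le C/n$ with $C=2\sqrt\varrho$. Since $\varrho\ge1$,

$$\varrho_nh_n=\min\left\{\varrho h_n,\frac1{n^2h_n}\right\}\ge\min\left\{h_n,\frac1{Cn}\right\}.$$

Taylor expansion of (10), with $0<\varrho_n\le\varrho$, gives $h_{n+1}=\varrho_nh_n(1+O(n^{-2}))$. This is at least $\frac n{n+1}\varrho_nh_n$ for large $n$, and so

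$$(n+1)h_{n+1}\ge\min\{nh_n,1/C\}$$

for large $n$. Thus $\inf_n nh_n>0$. The angles tend to zero and have infinite sum, so every point of the circle is a cluster point of $\{u_n\}$.

**Example 3** (Theorem 2 fails for $\tau=1$). Take $H=E=\mathbb R^2$, $A(x,y)=(0,y)$ and $g(x,y)=(x+1,y)$. Let $\varrho_n=0$, $\lambda_1=\mu/2$ and $u_1=(0,1)$. The step size is constant by the proof of Lemma 2, and

$$u_n=\Big(\sum_{k<n}\gamma_k,\ (1-\lambda_1+\lambda_1^2)^{n-1}\Big)$$

is unbounded.

In Examples 2 and 3, the stopping tests of [1], namely $t_n=s_n$ and $At_n=0$, are never met.

## 5. Conclusions

One feasible test point suffices to show that weak limits of approximate solutions solve (1) when $A$ is pseudomonotone and sequentially weakly continuous on $E$. Together with one descent inequality, this proves both convergence theorems of [1] under Assumption 1, for either sign in the step size rule. The conditions added to the printed statements are positive step sizes, $\varrho<1$ for weak convergence and $\tau<1$ for strong convergence. None of them can be omitted.
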